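\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A Speed Limit for the Differential Equation of Nesterov's Method:
Lower Bounds and Optimal Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su, Boyd and Cand\`es modeled Nesterov's method by an ordinary differential equation (ODE) with friction $3/t$, and bounded its error by $2\|x_0-x^\star\|^2/t^2$. We determine how much can be gained by changing the friction. We construct smooth convex functions that slow down all friction and restarting rules at once, including rules chosen with full knowledge of the objective. As a result the constant 2 cannot be improved, and we prove that $3/t$ is the only prescribed friction that attains it, even at a single time. More generally, any bound on a weighted average of the error that some rule can guarantee follows, with arbitrarily small loss, from the standard energy functional. A second phase transition appears, at friction $5/t$. For $\mu$-strongly convex functions the best exponent is $\sqrt{2\mu}$. The lower bounds extend to Nesterov's scheme with adaptive momentum in $[-1,1]$, where they exceed the oracle lower bounds.
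\end{abstract}

\section{Introduction}
Momentum is the standard way to speed up the minimization of a convex function $f$ from its gradients. Given a step size $s$ and $y_0=x_0$, one iterates
\begin{equation}\label{eq:scheme}
x_k=y_{k-1}-s\nabla f(y_{k-1}),\qquad y_k=x_k+\beta_k(x_k-x_{k-1}).
\end{equation}
The choice $\beta_k=(k-1)/(k+2)$ is a form of the method of \citet{nesterov83}. \citet{sbc} showed that, as $s\to0$ with $t=k\sqrt s$, its iterates follow the ODE
\begin{equation}\label{eq:ode}
\ddot X+\gamma(t)\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0,
\end{equation}
with friction $\gamma(t)=3/t$. Writing $R=\|x_0-x^\star\|$ for the distance to a minimizer, they proved
\begin{equation}\label{eq:two}
f(X(t))-f^\star\le \frac{2R^2}{t^2}.
\end{equation}
They obtained further guarantees by replacing $3/t$ with $r/t$ and by restarting, and they proposed the exploration of other frictions as a source of new methods. This raises the question of what the best friction can achieve.

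Much is known about particular choices. \citet{attouch} gave upper bounds for general $\gamma(t)$. For $\mu$-strongly convex $f$, a constant friction achieves the exponent $\sqrt{2\mu}$ \citep{adr}, and \citet{pvt} showed that this is the best exponent among constant frictions. \citet{muehlebach} derived lower bounds for time-invariant dynamics. Rules that react to the trajectory, such as the restarts of \citet{odonoghue}, are harder to analyze; \citet{bao} recently found a function on which one of them never triggers.

In discrete time, the exact oracle complexity of smooth convex minimization is known \citep{drori,droritaylor}. Its value for the error after $N$ steps is asymptotically $LR^2/N^2$, half of Nesterov's bound, where $L$ is the Lipschitz constant of $\nabla f$. It is attained by the method of \citet{kimfessler} and by no other fixed-step method \citep{grimmer}. That method is not of the form \eqref{eq:scheme}, and oracle bounds leave open whether a good rule for $\beta_k$ could gain the same factor. For the heavy-ball method, \citet{mazhang} have a stronger lower bound, which requires a predetermined schedule.

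In this work, we prove sharp lower bounds for \eqref{eq:ode} and \eqref{eq:scheme} in which the function is chosen \emph{first} and the friction or momentum afterwards. The obstacle is therefore not a lack of information. It is that a coordinate at rest needs time to gather speed. To our knowledge, these are the first sharp bounds for arbitrary adaptive friction, and the first proof that $3/t$ is uniquely optimal. We highlight two consequences.

\subsection{A Speed Limit}
Su, Boyd and Cand\`es noted that a function which is linear on a half-line makes \eqref{eq:two} tight for their ODE. That example does not constrain other frictions, since a frictionless particle crosses the linear part twice as fast. We show that for every $T$ and $\eps>0$ there is one smooth convex function on which \emph{every} choice of nonnegative friction and restarts gives
\[
\min_{0\le t\le T}f(X(t))-f^\star\ge\frac{(2-\eps)R^2}{T^2}.
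\]
Moreover, a prescribed continuous friction that guarantees \eqref{eq:two} at the single time $T$ must equal $3/t$ on all of $(0,T]$. For \eqref{eq:scheme} with $s=1/L$ and $|\beta_k|\le1$, the lower bound is $(2-\eps)LR^2/N^2$ for large $N$, in a dimension that does not grow with $N$.

\subsection{A Second Phase Transition}
For friction $r/t$ with $r\ge3$, the proof of Theorem 5 in \citet{sbc} gives
\begin{equation}\label{eq:high}
T^2(f(X(T))-f^\star)+(r-3)\int_0^T t\,(f(X(t))-f^\star)\dd t\le\frac{(r-1)^2}{2}R^2 .
\end{equation}
We show that for $3\le r\le5$ no rule can lower this constant. For $r>5$ the best constant is $4(r-3)$, and the friction $5/t$ attains it. Thus 5 is the optimal coefficient for the integrated error, as 3 is for the final error.

\subsection{Outline and Notation}
Section \ref{sec:construction} builds the hard functions, and Section \ref{sec:two} deduces the speed limit. Section \ref{sec:magic} characterizes the attainable weighted bounds and the frictions that attain them. Section \ref{sec:restart} treats strongly convex functions and restarting.

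Let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient that have a minimizer, on a Euclidean space of any finite dimension. Put $\mathcal F_L=\mathcal S_{0,L}$ and $\mathcal F_\infty=\bigcup_L\mathcal F_L$. For $f\in\mathcal S_{\mu,L}$, the function
\[
\hat f(x)=f(x)-f^\star-\frac\mu2\|x-x^\star\|^2
\]
is convex, and $0\le\hat f\le f-f^\star$. The coordinates of $x$ are written $x^{(i)}$.

For $c\ge0$, a \emph{$c$-damped trajectory} on $[0,T]$ is a continuous curve with
\begin{equation}\label{eq:traj}
X(t)=x_0-\int_0^t\!\!\int_0^v K(v,u)\nabla f(X(u))\dd u\dd v
\end{equation}
for some real Borel kernel satisfying $|K(v,u)|\le \e^{c(v-u)}$. The kernel may depend in any way on $f$, $x_0$, $T$ and $X$. The ODE \eqref{eq:ode} with $\gamma\ge-c$ corresponds to $K(v,u)=\exp(-\int_u^v\gamma)$, and a restart between $u$ and $v$ sets $K(v,u)=0$. Hence $c=0$ already covers every combination of nonnegative friction and restarts. The coefficient of $\nabla f$ in \eqref{eq:ode} is fixed at one, because a change of clock could otherwise produce any rate \citep{wwj}.

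A \emph{prescribed friction} is a continuous function $\gamma:(0,T]\to\R$ that is bounded below and does not depend on $f$ or $x_0$. For such $\gamma$, Picard iteration gives a unique solution of \eqref{eq:traj}. It lies in $C^1[0,T]\cap C^2(0,T]$ and solves \eqref{eq:ode}.

\section{Construction}\label{sec:construction}
We begin with an informal argument for $\mu=0$. Let $f(x)=\max(0,b_1x^{(1)},\dots,b_nx^{(n)})$, and start at a point $z$ where the terms $b_jz_j$ decrease slowly with $j$. The gradient pushes only the coordinate with the largest term. Once that term falls to the level of the next one, the next coordinate takes over, as in a relay, and it starts from rest.

Suppose that each stage lasts a short time $h$, that the current level is $p(t)$, and that the coordinates not yet used have squared norm $\rho(t)$. The active coordinate has $z_j^2\approx|\dot\rho|h$ and slope $b_j\approx p/z_j$. It moves about $b_jh^2/2$, since friction enters only at order $h^3$. The level therefore drops by $|\dot p|h\approx b_j^2h^2/2$, which gives
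\[
2\dot p\dot\rho=p^2 .
\]
The friction does not appear in this relation. The following theorem makes it rigorous and includes strong convexity.

\begin{theorem}\label{thm:barrier}
Let $T>0$ and $\mu,c\ge0$. Let $p,\rho\in C^1[0,T]$ satisfy $p(T)>0$, $\rho(T)\ge0$, $\dot p<0$ and
\begin{equation}\label{eq:barrier}
2\dot p\dot\rho\ge(p+\mu\rho)^2 .
\end{equation}
For every $\eps>0$ there are $L,s_0>0$, a $C^\infty$ function $f\in\mathcal S_{\mu,L}$ and a point $x_0$ with $R^2=\rho(0)$ such that:
\begin{enumerate}
\item[(a)] every $c$-damped trajectory satisfies $\hat f(X(t))\ge p(t)-\eps$ for $0\le t\le T$;
\item[(b)] every run of \eqref{eq:scheme} with $s\le s_0$ and $|\beta_k|\le1$ satisfies $\hat f(x_k)\ge p(k\sqrt s)-\eps$ for $0\le k\sqrt s\le T$.
\end{enumerate}
\end{theorem}

Functions that reveal one coordinate at a time are classical in oracle complexity \citep[Section 3.2.1]{nesterov04}, and sharp versions are due to \citet{drori} and \citet{droritaylor}. We borrow this chain structure. In those works a coordinate costs one query, whereas here it costs the time needed to accelerate it.

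\subsection{The Relay Function}
Fix $\mu\ge0$ and numbers
\[
p_0>\dots>p_n>0,\qquad \rho_0>\dots>\rho_n\ge\rho_{n+1}=0,\qquad \eta_1,\dots,\eta_n>0 .
\]
The starting point is $x_0=z\in\R^{n+1}$, where $z_i=\sqrt{\rho_{i-1}-\rho_i}$. For $1\le j\le n$, define
\[
b_j=\frac{p_{j-1}+\mu\rho_{j-1}}{z_j},\qquad \ell_j(x)=b_jx^{(j)}-\mu\sum_{i\ge j}z_ix^{(i)} .
\]
Then $\ell_j(z)=p_{j-1}$, and the coefficient of $x^{(j)}$ in $\ell_j$ is $(p_{j-1}+\mu\rho_j)/z_j\in(0,b_j]$.

To smooth the maximum, take $\phi\in C^\infty(\R)$ with $\phi=0$ on $(-\infty,0]$, $\phi'=1$ on $[1,\infty)$ and $0\le\phi''\le2$. Set
\[
\psi_{n+1}=0,\qquad \psi_j=\psi_{j+1}+\eta_j\phi\Big(\frac{\ell_j-\psi_{j+1}}{\eta_j}\Big),\qquad f(x)=\psi_1(x)+\frac\mu2\|x\|^2 .
\]
The map $(u,v)\mapsto v+\eta\phi((u-v)/\eta)$ is convex, is nondecreasing in both arguments, and lies between $\max(u-\eta,v)$ and $\max(u,v)$. So each $\psi_j$ is convex, and
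\begin{equation}\label{eq:sandwich}
\psi_1\ge\psi_j\ge\max(0,\ell_j-\eta_j),\qquad \psi_j\le\max(0,\ell_j,\dots,\ell_n).
\end{equation}
In particular $x^\star=0$ is a minimizer, $f^\star=0$, $\hat f=\psi_1$ and $R^2=\rho_0$. With $v_j=\nabla\ell_j-\nabla\psi_{j+1}$, differentiation gives
\begin{equation}\label{eq:derivs}
\nabla\psi_j=\phi'\,\nabla\ell_j+(1-\phi')\nabla\psi_{j+1},\qquad
\nabla^2\psi_j\preceq\nabla^2\psi_{j+1}+\frac{2}{\eta_j}v_jv_j^T .
\end{equation}
Hence $\nabla\psi_j$ is a convex combination of $0,\nabla\ell_j,\dots,\nabla\ell_n$, and the Hessian of $f$ is bounded.

Put
\[
q_j(\sigma)=p_{j-1}-\eta_j-\frac{b_j^2\sigma}{1-\mu\sigma},
\]
and call $\sigma\ge0$ \emph{safe for $j$} if $\mu\sigma<1$ and $q_j(\sigma)>p_j$. If $\sigma$ is safe, then so are all smaller nonnegative numbers and all slightly larger ones.

\begin{lemma}\label{lm:relay}
(a) Let $0=t_0<\dots<t_n=T$, let $X$ satisfy \eqref{eq:traj}, and put
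\[
\sigma_j(t)=\int_{t_{j-1}}^t\int_{t_{j-1}}^v|K(v,u)|\dd u\dd v .
\]
If $\sigma_j(t_j)$ is safe for $j$ for each $j$, then $\hat f(X(t))\ge q_j(\sigma_j(t))>p_j$ on $[t_{j-1},t_j]$.

(b) Let $m\ge1$ be an integer such that $sm(m+3)/2$ is safe for every $j$. Then every run of \eqref{eq:scheme} with $|\beta_k|\le1$ satisfies $\hat f(x_k)>p_j$ for $k\le jm$.
\end{lemma}

\begin{proof}
On the open set $\Omega_j=\{\ell_j>\psi_{j+1}+\eta_j\}$ we have $\nabla\psi_j=\nabla\ell_j$. By \eqref{eq:derivs}, $\nabla\psi_1$ is there a convex combination of $\nabla\ell_1,\dots,\nabla\ell_j$. Therefore, on $\Omega_j$,
\begin{equation}\label{eq:force}
\partial_if(x)=\mu(x^{(i)}-z_i)\quad(i>j),\qquad |\partial_jf(x)|\le\mu|x^{(j)}-z_j|+b_j .
\end{equation}
Let
\[
S_j(\sigma)=\Big\{x:\ x^{(i)}=z_i\text{ for } i>j,\quad |x^{(j)}-z_j|\le\frac{b_j\sigma}{1-\mu\sigma}\Big\}.
\]
On this set $\ell_j-\eta_j\ge q_j(\sigma)$, while $\psi_{j+1}\le p_j$ by \eqref{eq:sandwich}. So if $\sigma$ is safe for $j$, then $S_j(\sigma)\subset\Omega_j$ and $\hat f\ge q_j(\sigma)$ on $S_j(\sigma)$.

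(a) Assume inductively that $\partial_if(X(u))=0$ for all $i\ge j$ and $u<t_{j-1}$; this is vacuous for $j=1$. By \eqref{eq:traj}, $X(t_{j-1})\in S_j(0)\subset\Omega_j$. Let $\tau$ be the first time in $[t_{j-1},t_j]$ at which $X\notin\Omega_j$, or $\tau=t_j$ if there is none. For $t\le\tau$, let $D_i$ be the maximum of $|X^{(i)}-z_i|$ on $[t_{j-1},t]$. From \eqref{eq:traj} and \eqref{eq:force},
\[
D_i\le\sigma_j(t)\mu D_i\quad(i>j),\qquad D_j\le\sigma_j(t)(\mu D_j+b_j).
\]
Hence $X(t)\in S_j(\sigma_j(t))$. In particular $X(\tau)\in\Omega_j$, so $X$ does not leave $\Omega_j$. This proves the bound on $[t_{j-1},t_j]$. By \eqref{eq:force}, it also proves the induction hypothesis for $j+1$.

(b) Put $\sigma=sm(m+3)/2$, $k_0=(j-1)m$ and $F=b_j/(1-\mu\sigma)$. Assume inductively that $x_{k_0},y_{k_0}\in S_j(0)$. On $S_j(\sigma)$ we have $\partial_if=0$ for $i>j$, and $|\partial_jf|\le\mu\sigma F+b_j=F$. Suppose that $y_{k_0},\dots,y_{k_0+l-1}\in S_j(\sigma)$, where $1\le l\le m$. Then the coordinates $i>j$ do not move in these $l$ steps. Since $|\beta_k|\le1$, the successive increments of $x_k^{(j)}$ are at most $sF,2sF,\dots,lsF$ in absolute value. So $x^{(j)}_{k_0+l}$ and $y^{(j)}_{k_0+l}$ are within $sFl(l+3)/2\le\sigma F$ of $z_j$. By induction on $l$, we get $x_k,y_k\in S_j(\sigma)$ for $k_0\le k\le jm$. This gives the bound and the hypothesis for $j+1$.
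\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}[Proof of Theorem \ref{thm:barrier}]
The hypotheses imply $\rho\ge0$ and $\dot\rho<0$. We may assume $\eps<p(T)$. Then $\tilde p=p-\eps/2$ is positive and satisfies \eqref{eq:barrier} strictly. Take
\[
h=T/n,\qquad t_j=jh,\qquad p_j=\tilde p(t_j),\qquad \rho_j=\rho(t_j),\qquad \sigma=\e^{ch}h^2/2 .
\]
As $n\to\infty$, uniformly in $j$,
\[
p_{j-1}-p_j-\frac{b_j^2\sigma}{1-\mu\sigma}
=h\Big(|\dot p|-\frac{(\tilde p+\mu\rho)^2}{2|\dot\rho|}\Big)(t_j)+o(h).
\]
The bracket has a positive minimum on $[0,T]$. Fix $n$ so large that $\mu\sigma<1$, the left-hand side is positive, and $p_{j-1}-p_j\le\eps/2$, for all $j$. Then choose each $\eta_j$ so small that $\sigma$ is safe for $j$.

Every $c$-damped trajectory has $\sigma_j(t_j)\le\sigma$. Lemma \ref{lm:relay}(a) gives $\hat f(X(t))>p_j\ge p(t)-\eps$ on $[t_{j-1},t_j]$, which is (a).

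For (b), let $m=\lceil h/\sqrt s\rceil$. As $s\to0$ we have $sm(m+3)/2\to h^2/2\le\sigma$, so this number is safe for all small $s$. If $k\sqrt s\in[t_{j-1},t_j]$, then $k\le jm$, and Lemma \ref{lm:relay}(b) applies.
\end{proof}

\section{The Optimal Convergence Rate}\label{sec:two}
The simplest solution of \eqref{eq:barrier} with $\mu=0$ spends the distance to the minimizer at a constant rate. It shows that \eqref{eq:two} cannot be improved.

\begin{theorem}\label{thm:two}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] For all $T>0$ and $c\ge0$, there are $f\in\mathcal F_\infty$ and $x_0\ne x^\star$ such that every $c$-damped trajectory satisfies
\[
\min_{t\le T}f(X(t))-f^\star\ge\frac{(2-\eps)R^2}{T^2}.
\]
\item[(b)] There are $n$ and $N_0$, depending only on $\eps$, with the following property. For all $L>0$ and $N\ge N_0$, there are $f\in\mathcal F_L$ on $\R^n$ and $x_0\ne x^\star$ such that every run of \eqref{eq:scheme} with $s=1/L$ and $|\beta_k|\le1$ satisfies
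\[
\min_{k\le N}f(x_k)-f^\star\ge\frac{(2-\eps)LR^2}{N^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $\kappa>0$, the pair $p=2/(t+\kappa)$, $\rho=T-t$ satisfies $2\dot p\dot\rho=p^2$, and $p(T)/\rho(0)\to2/T^2$ as $\kappa\to0$. Theorem \ref{thm:barrier}(a) now gives (a).

Let $f_1\in\mathcal F_{L_1}$ be the function so obtained for $T=1$. The scheme on $f=Lf_1/N^2$ with step $1/L$ coincides with the scheme on $f_1$ with step $1/N^2$. If $N^2\ge\max(L_1,1/s_0)$, then $f\in\mathcal F_L$, and Theorem \ref{thm:barrier}(b) gives (b).
\end{proof}

Nesterov's coefficients guarantee the error $2LR^2/(N+1)^2$. They are therefore asymptotically minimax among all rules with values in $[-1,1]$, which include the restarting Algorithm 1 of \citet{sbc}. No such rule recovers any part of the asymptotic factor of two gained by \citet{kimfessler}.

\section{The Constants 3 and 5}\label{sec:magic}
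We now turn to guarantees that weigh the error over the whole trajectory. Write $\Delta(t)=f(X(t))-f^\star$. Let $\mathcal A$ be the set of $a\in C^1[0,T]$ with $a(0)=0$, $a>0$ on $(0,T]$ and $\dot a\le1/2$. For $a\in\mathcal A$, put
\[
\gamma_a=\frac{1+\dot a}{a},\qquad w_a=a(1-2\dot a)\ge0 .
\]
Since $\dot a(0)\ge0$, the function $\gamma_a$ is positive near zero, so it is a prescribed friction. It is negative wherever $\dot a<-1$.

Along \eqref{eq:ode} with $\gamma=\gamma_a$, the vector $X+a\dot X$ has derivative $-a\nabla f(X)$. So the energy $\mathcal E=a^2\Delta+\frac12\|X+a\dot X-x^\star\|^2$ satisfies
\[
\dot{\mathcal E}=2a\dot a\Delta-a\langle\nabla f(X),X-x^\star\rangle\le-w_a\Delta
\]
by convexity. Integration gives
\begin{equation}\label{eq:energy}
\int_0^Tw_a(t)\Delta(t)\dd t+a(T)^2\Delta(T)\le\frac{R^2}{2}.
\end{equation}
This is the argument of \citet{sbc}, in the general form used by \citet{attouch}. The choice $a=t/(r-1)$ gives $\gamma_a=r/t$ and \eqref{eq:high}.

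\subsection{Completeness of the Energy Functional}
The next theorem says that \eqref{eq:energy} accounts for every guarantee of this kind. Adapting the friction to the objective gains nothing in the worst case.

\begin{theorem}\label{thm:complete}
Let $w\ge0$ be continuous on $[0,T]$, and let $\bar w,c\ge0$. Suppose that for every $f\in\mathcal F_\infty$, every minimizer $x^\star$ and every $x_0$, some $c$-damped trajectory satisfies
\[
\int_0^Tw(t)\Delta(t)\dd t+\bar w\Delta(T)\le\frac{R^2}{2}.
\]
Then for every $0<\eps<\min(1,T)$ there is $a\in\mathcal A$, equal to $t/2$ near zero, with
\[
w_a\ge(1-\eps)w\ \text{ on }[\eps,T],\qquad a(T)^2\ge(1-\eps)\bar w .
\]
\end{theorem}

\begin{proof}
Lowering $w$ on $[0,\eps]$ preserves the hypothesis, so we may assume that $w$ vanishes near zero. For $\kappa>0$, let $\lambda_\kappa$ solve
\[
\dot\lambda_\kappa=\sqrt{\lambda_\kappa}-w,\qquad \lambda_\kappa(0)=\kappa,
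\]
for as long as it stays positive. We claim that it exists on $[0,T]$ and that $\lambda_\kappa(T)>\bar w$.

Suppose that $\lambda_\kappa>0$ on $[0,\tau]$, where $0<\tau\le T$. Define
\[
p(t)=\exp\Big(-\int_0^t\frac{\dd u}{2\sqrt{\lambda_\kappa}}\Big),\qquad \rho(t)=\int_t^\tau\sqrt{\lambda_\kappa}\,p\dd u .
\]
Then $2\dot p\dot\rho=p^2$. The derivative of $\lambda_\kappa p$ is $\frac12\sqrt{\lambda_\kappa}\,p-wp$, so
\begin{equation}\label{eq:dual}
\int_0^\tau wp\dd t+\lambda_\kappa(\tau)p(\tau)=\frac{\rho(0)}2+\kappa .
\end{equation}
Theorem \ref{thm:barrier} on $[0,\tau]$, with its tolerance tending to zero, and the hypothesis together give $\int_0^\tau wp\le\rho(0)/2$. Hence $\lambda_\kappa(\tau)\ge\kappa/p(\tau)\ge\kappa$. So $\lambda_\kappa$ cannot approach zero, and it exists on $[0,T]$. For $\tau=T$, the same reasoning gives $\int_0^Twp+\bar wp(T)\le\rho(0)/2$, and \eqref{eq:dual} yields $\lambda_\kappa(T)>\bar w$.

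As $\kappa\downarrow0$, the solutions decrease to a function $\lambda\ge0$ with $\lambda(t)=\int_0^t(\sqrt\lambda-w)$ and $\lambda(T)\ge\bar w$. Thus $\lambda$ is $C^1$. Near zero we have $\lambda_\kappa=(\sqrt\kappa+t/2)^2$, and so $\lambda=t^2/4$. Define $a\ge0$ by
\[
a^2=(1-\eps)\lambda+\eps t^2/4 .
\]
Then $a$ is $C^1$, is positive on $(0,T]$, and equals $t/2$ near zero. By concavity of the square root,
\[
w_a=a-2a\dot a\ge(1-\eps)(\sqrt\lambda-\dot\lambda)=(1-\eps)w\ge0 .
\]
Hence $a\in\mathcal A$, and both inequalities hold.
\end{proof}

\subsection{High Friction}
For the weights in \eqref{eq:high}, the optimal constant is explicit. Let
\[
C(r)=\begin{cases}(r-1)^2/2,&3\le r\le5,\\ 4(r-3),&r\ge5.\end{cases}
\]

\begin{theorem}\label{thm:five}
Let $r\ge3$ and $T>0$. For every $f\in\mathcal F_\infty$, the friction $\min(r,5)/t$ gives
\[
T^2\Delta(T)+(r-3)\int_0^Tt\Delta(t)\dd t\le C(r)R^2 .
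\]
For all $\eps>0$ and $c\ge0$, there are $f\in\mathcal F_\infty$ and $x_0\neq x^\star$ such that the left-hand side is at least $(C(r)-\eps)R^2$ for every $c$-damped trajectory.
\end{theorem}

\begin{proof}
For $r\le5$ the upper bound is \eqref{eq:high}. For $r>5$, multiply the case $r=5$ by $(r-3)/2>1$.

For the lower bound, let $q=\min((r-1)/2,2)$, and apply Theorem \ref{thm:barrier} with $\mu=0$ to
\[
p(t)=(t+\kappa)^{-q},\qquad \rho(t)=\frac1{2q}\int_t^T(u+\kappa)^{1-q}\dd u .
\]
Let $\kappa\to0$. If $r<5$, then $r-3=2q-2$ and
\[
\rho(0)\to\frac{T^{2-q}}{2q(2-q)},\qquad T^2p(T)+(r-3)\int_0^Ttp\dd t\to\frac{qT^{2-q}}{2-q}.
\]
The ratio tends to $2q^2=C(r)$. If $r\ge5$, then $\rho(0)\sim\frac14\log(1/\kappa)$ and $\int_0^Ttp\dd t\sim\log(1/\kappa)$, so the ratio tends to $4(r-3)$.
\end{proof}

The last computation also shows that no rule can lower the constant in $\int_0^\infty t\Delta\dd t\le4R^2$, which holds for the friction $5/t$.

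\subsection{Uniqueness}
The functions of Theorem \ref{thm:barrier} treat all frictions alike, so one might expect many frictions to be optimal. In fact the guarantee determines the friction.

\begin{theorem}\label{thm:unique}
Let $a\in\mathcal A$ equal $t/2$ near zero. If a prescribed friction $\gamma$ guarantees \eqref{eq:energy} for all $f\in\mathcal F_\infty$ and all $x_0$, then $\gamma=\gamma_a$ on $(0,T]$. In particular, $3/t$ is the only prescribed friction that guarantees $\Delta(T)\le2R^2/T^2$ at a given time $T$.
\end{theorem}

The proof, in Appendix \ref{app:unique}, uses two examples. A relay with one longer stage detects an excess of friction at any point. A steep, smoothed multiple of $|x|$ then detects any deficit.

\section{Restarting}\label{sec:restart}
Theorem 10 of \citet{sbc} shows that speed restarting converges linearly on $\mathcal S_{\mu,L}$. We determine the best exponent available to any restarting rule, combined with any friction. Throughout this section, $\mu>0$ and $\omega=\sqrt{\mu/2}$.

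\subsection{A Fixed Horizon}
\begin{theorem}\label{thm:sinh}
For all $T,\eps>0$ and $c\ge0$, there are $L$, $f\in\mathcal S_{\mu,L}$ and $x_0\ne x^\star$ such that every $c$-damped trajectory satisfies
\[
f(X(t))-f^\star\ge\hat f(X(t))\ge\frac{(1-\eps)\mu R^2}{\sinh^2\omega T}\qquad(0\le t\le T).
\]
Conversely, for every $L$ and every $f\in\mathcal S_{\mu,L}$, the friction $3\omega\coth\omega t$ gives
\[
\hat f(X(t))\le\frac{\mu R^2}{\sinh^2\omega t},\qquad f(X(t))-f^\star\le\frac{3\mu R^2}{\sinh^2\omega t}.
\]
\end{theorem}

Up to the scaling of time, this friction is the continuous limit, studied by \citet{kimyang}, of the method of \citet{taylordrori}. We include the short upper bound for completeness.

\begin{proof}
Let $\tau=\omega(t+\kappa)$ and $B=\tanh(\omega(T+\kappa))$, and put $p=\coth\tau-B$ and $\mu\rho=B-\tanh\tau$. Both sides of \eqref{eq:barrier} equal $(\sinh\tau\cosh\tau)^{-2}$. As $\kappa\to0$, we have $p(T)/\rho(0)\to\mu/\sinh^2\omega T$. The lower bound follows from Theorem \ref{thm:barrier}.

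For the upper bound, take $x^\star=0$, and write $S=\sinh\omega t$, $C=\cosh\omega t$ and $Z=S\dot X+2\omega CX$. The ODE reads $\dot Z=-S\nabla\hat f(X)$. So $\mathcal E=S^2\hat f(X)+\frac12\|Z\|^2$ satisfies
\[
\dot{\mathcal E}=2\omega SC\big(\hat f(X)-\langle\nabla\hat f(X),X\rangle\big)\le0,\qquad \mathcal E(0)=\mu R^2 .
\]
This gives the first bound, and also $\|Z\|\le2\omega R$. The derivative of $S^2X$ is $SZ$, so $S^2\|X\|\le2R(C-1)\le2RS$. Hence $\frac\mu2\|X\|^2\le2\mu R^2/S^2$, and the second bound follows.
\end{proof}

\subsection{A Fixed Condition Number}
In Theorem \ref{thm:sinh} the constant $L$ depends on $T$. A self-similar relay removes this dependence.

\begin{theorem}\label{thm:exp}
For every $\eps>0$ there is $Q$ with the following property. If $L/\mu\ge Q$ and $T>0$, then there are $f\in\mathcal S_{\mu,L}$ and $x_0\ne x^\star$ such that every $0$-damped trajectory satisfies
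\[
f(X(t))-f^\star\ge\frac{\mu R^2}{2}\,\e^{-(1+\eps)\sqrt{2\mu}\,t}\qquad(0\le t\le T),
\]
and every run of \eqref{eq:scheme} with $s=1/L$ and $|\beta_k|\le1$ satisfies
\[
f(x_k)-f^\star\ge\frac{\mu R^2}{2}\,\e^{-(1+\eps)\sqrt{2\mu/L}\,k}\qquad(0\le k\le T\sqrt L).
\]
\end{theorem}

\begin{proof}
By rescaling $f$, $t$ and $s$, we may take $\mu=1$. Let $\alpha=(1+\eps)\sqrt2$, $\theta=\e^{-\alpha h}$ and $\sigma=h^2/2$. As $h\to0$,
\[
1-\theta-\frac{4\sigma}{(1-\theta)(1-\sigma)}=\Big(\alpha-\frac2\alpha\Big)h+o(h).
\]
Fix $h<1$ so that the left-hand side is positive and $\theta\ge1/2$, and let $\eta$ be half of the left-hand side. Take any $n\ge T/h$ and
\[
t_j=jh,\qquad p_j=\rho_j=\theta^j\quad(0\le j\le n),\qquad \eta_j=\eta\theta^{j-1}.
\]
Then $R=1$ and $b_j^2=4\theta^{j-1}/(1-\theta)$, so $\sigma$ is safe for every $j$. A trajectory on $[0,T]$ extends to $[0,nh]$ by setting $K(v,u)=0$ for $v>T$. Lemma \ref{lm:relay}(a) gives $\hat f(X(t))>\theta^j\ge\frac12\e^{-\alpha t}$ on $[t_{j-1},t_j]$.

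Whether a number is safe does not depend on $j$ or $n$. So, with $m=\lceil h/\sqrt s\rceil$, Lemma \ref{lm:relay}(b) applies for all $s$ below a threshold that depends only on $\eps$. It gives the same bound at $t=k\sqrt s$.

It remains to bound the Hessian independently of $n$. There is $C$, depending only on $\theta$, such that $|\partial_i\ell_j|\le C\theta^{i/2}$ for $i\ge j$, while $\partial_i\ell_j=0$ for $i<j$. The vectors $v_j$ in \eqref{eq:derivs} satisfy the same bounds with $2C$. By \eqref{eq:derivs} and Young's convolution inequality,
\[
y^T\nabla^2\psi_1\,y\le\frac{8C^2}{\eta}\sum_j\Big(\sum_{i\ge j}\theta^{(i-j)/2}|y^{(i)}|\Big)^2\le\frac{8C^2}{\eta(1-\sqrt\theta)^2}\|y\|^2 .
\]
A sufficiently large $Q$ meets both requirements.
\end{proof}

The continuous exponent is sharp by Theorem \ref{thm:sinh}. So is the discrete one. By Theorem 2.6 of \citet{pvt}, the constant momentum $1-3\sqrt{\mu/(2L)}$ with $s=1/L$ has worst-case asymptotic factor $1-(1+o(1))\sqrt{2\mu/L}$ for the squared distance, as $L/\mu\to\infty$. The oracle lower bound permits the larger exponent $2\sqrt{\mu/L}$ \citep{droritaylor}, and the method of \citet{taylordrori} attains it. Theorem \ref{thm:exp} shows that restarting \eqref{eq:scheme} cannot close this gap.

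\section{Discussion}
The relation $2\dot p\dot\rho=(p+\mu\rho)^2$ describes how initial distance can be exchanged for delay, whatever the friction. It shows that the bound \eqref{eq:two}, and the bound \eqref{eq:high} for $3\le r\le5$, are optimal among all friction and restarting rules. The practical benefit of such rules must come from easier instances, or from adapting to an unknown $\mu$.

Several questions remain. Our examples need a dimension and a Lipschitz constant that grow as $\eps\to0$, and we do not know the optimal constant in a fixed dimension. Theorem \ref{thm:unique} does not cover the frictions $r/t$ with $3<r\le5$. Finally, our friction is a scalar. Matrix-valued damping, such as damping driven by the Hessian, can pass velocity from one coordinate to the next, and the relay does not constrain it.

\appendix
\section{Proof of Theorem \ref{thm:unique}}\label{app:unique}
Write $w=w_a$, which vanishes near zero, and choose $c\ge0$ with $\gamma\ge-c$. We assume that $\gamma$ guarantees \eqref{eq:energy}. The theorem follows from two lemmas.

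\begin{lemma}\label{lm:upper}
We have $\gamma\le\gamma_a$ on $(0,T]$.
\end{lemma}

\begin{proof}
Let $p(t)=\exp(\int_t^T\dd u/(2a))$. This function is $C^2$ on $(0,T]$, is a multiple of $1/t$ near zero, and satisfies $p^2/(2|\dot p|)=ap$. The product $a^2p$ tends to zero at the origin and has derivative $ap/2-wp$. Hence
\begin{equation}\label{eq:balance}
\int_0^Twp\dd t+a(T)^2p(T)=\frac12\int_0^Tap\dd t .
\end{equation}

Fix $I=[u,u+h]\subset(0,T)$ and small $\kappa,\delta>0$. Partition $[0,T]$ into $[0,\kappa]$, the interval $I$, and intervals of length at most $\delta$. Build the relay with $\mu=0$ and
\[
p_0=2p(\kappa),\qquad p_j=p(t_j),\qquad z_j^2=(1+\delta)\frac{p_{j-1}^2\,\sigma_j(t_j)}{p_{j-1}-p_j}\quad(1\le j\le n),\qquad z_{n+1}=0,
\]
where $\sigma_j$ is computed from the kernel of $\gamma$. Since $b_j=p_{j-1}/z_j$, the number $\sigma_j(t_j)$ is safe for $j$ when $\eta_j\le\delta$ is small enough. Lemma \ref{lm:relay} gives $\Delta>p_j$ on the $j$th interval. On $I$ it gives $\Delta\ge\tilde p-\delta$, where
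\[
\tilde p(t)=p(u)-\big(p(u)-p(u+h)\big)\frac{\sigma(t)}{\sigma(u+h)},\qquad \sigma(t)=\int_u^t\!\!\int_u^vK(v,y)\dd y\dd v .
\]

Let $\delta\to0$. On the short intervals $\sigma_j(t_j)=\frac12(t_j-t_{j-1})^2(1+o(1))$ uniformly, so their contribution to $R^2=\sum z_j^2$ tends to the integral of $ap$ over $[\kappa,T]\setminus I$. The first interval contributes $O(p(\kappa)\kappa^2)=O(\kappa)$. Apply \eqref{eq:energy}, let $\delta\to0$ and then $\kappa\to0$, and subtract \eqref{eq:balance}. The result is
\begin{equation}\label{eq:local}
\int_Iw(\tilde p-p)\dd t\le\frac12\Big(\frac{p(u)^2\sigma(u+h)}{p(u)-p(u+h)}-\int_Iap\dd t\Big).
\end{equation}

Now let $h\to0$, and write $m=u+h/2$. We have
\begin{align*}
\sigma(u+h)&=\frac{h^2}2\Big(1-\frac{\gamma(u)h}3+o(h)\Big),&
p(u)^2&=p(m)^2\Big(1+\frac h{2a(u)}+o(h)\Big),\\
p(u)-p(u+h)&=h|\dot p(m)|+o(h^2),&
\int_Iap\dd t&=h\,a(m)p(m)+o(h^2).
\end{align*}
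Also $(\tilde p-p)(u+\xi h)=h|\dot p(u)|(\xi-\xi^2)+o(h)$, uniformly for $\xi\in[0,1]$. Dividing \eqref{eq:local} by $h^2p(u)$ and passing to the limit gives, at the point $u$,
\[
\frac{1-2\dot a}{12}\le\frac a2\Big(\frac1{2a}-\frac\gamma3\Big).
\]
This is $\gamma(u)\le\gamma_a(u)$. The case $u=T$ follows by continuity.
\end{proof}

The second lemma rests on the fact that fast oscillations in the potential $|x|$ lose energy at the relative rate $2\gamma/3$. For $\gamma=r/t$, this is the example of \citet{apidopoulos}.

\begin{lemma}
The deficit $d=\gamma_a-\gamma\ge0$ vanishes identically.
\end{lemma}

\begin{proof}
For large $M$, let $f(x)=\sqrt{M^2x^2+M^{-2}}$ on $\R$, and let $x_0=1$. Then $f\in\mathcal F_\infty$, $R=1$, $f^\star=1/M$, and
\[
|f'|\le M,\qquad 0\le f(x)-xf'(x)\le1/M .
\]
Let $E=f(X)+\dot X^2/2$. Since $\dot E=-\gamma\dot X^2\le2cE$, we have $E=O(M)$ on $[0,T]$. From $|X|\le E/M$ and $|\dot X|\le\sqrt{2E}$, it follows that
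\begin{equation}\label{eq:small}
|X\dot X|/E=O(M^{-1/2}),\qquad X^2/E=O(M^{-1}).
\end{equation}
Fix $u\in(0,T)$ such that $a=t/2$ on $[0,u]$. Limits are taken as $M\to\infty$.

\smallskip\noindent\emph{Step 1: the energy at time $u$.}
On $[0,u]$, put $H=t^2f(X)+\frac12(2X+t\dot X)^2$. Then $H(0)=2$ and
\[
\dot H=2t\big(f(X)-Xf'(X)\big)+d\big((X+t\dot X)^2-X^2\big)\ge-dX^2 .
\]
Let $t_M=\frac12M^{-1/2}$. On $[0,t_M]$ we have $|X-1|\le \e^{ct}Mt^2/2\le1/2$ for large $M$. Hence
\[
H(t_M)\ge\max\Big(\frac18,\ 2-3\int_0^{t_M}d(t)\dd t\Big).
\]
Since $X^2\le H^2/(M^2t^4)$, we also have
\[
\frac1{H(u)}\le\frac1{H(t_M)}+\int_{t_M}^u\frac{d(t)}{M^2t^4}\dd t .
\]
As $d\le(3+cT)/t$ on $(0,u]$, the integral is at most $4(3+cT)$. If $d$ is integrable, the integral tends to zero by dominated convergence, because its integrand is at most $16d$. By \eqref{eq:small}, $H(u)=u^2E(u)(1+o(1))$. Therefore
\begin{equation}\label{eq:start}
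\liminf_{M\to\infty}u^2E(u)\ge H_0,
\end{equation}
where $H_0>0$ does not depend on $u$, and we may take $H_0=2$ if $\int_0^Td<\infty$.

\smallskip\noindent\emph{Step 2: averaging on $[u,T]$.}
Here $\gamma$ is bounded and $|\dot E|\le2|\gamma|E$. So $E(t)/E(u)$ lies between two positive constants, and $E$ is bounded away from zero by \eqref{eq:start}. Let $\chi=X\dot X/E$, which tends to zero uniformly. The ODE gives
\[
\dot\chi=\frac{3\dot X^2}{2E}-1+\frac{f(X)-Xf'(X)}{E}-\gamma\chi+\gamma\chi\frac{\dot X^2}{E}=\frac{3\dot X^2}{2E}-1+o(1)
\]
uniformly. Integrating over subintervals shows that $\dot X^2/E$, which lies in $[0,2]$, converges weakly to $2/3$. So does $f(X)/E=1-\dot X^2/(2E)$. Since $\dot E/E=-\gamma\dot X^2/E$, we obtain
\[
\frac{E(t)}{E(u)}\to G(t):=\exp\Big(-\frac23\int_u^t\gamma\Big).
\]
The convergence is uniform on $[u,T]$, because these ratios have a common Lipschitz constant.

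\smallskip\noindent\emph{Step 3: a turning point at time $T$.}
Let $I\subset[u,T]$ be an interval of positive length. If $X$ has no zero in $I$, then $\exp(\int_u^t\gamma)\dot X$ is monotone there. So $\dot X$ changes sign at most once, and $\int_I|\dot X|\le2\max_IE/M$. This gives $\int_I\dot X^2/E=O(\sqrt{E(u)}/M)=o(1)$, which contradicts Step 2 for large $M$. Hence the number of zeros of $X$ tends to infinity.

By uniqueness for the ODE, the curve $(X,-\dot X)$ avoids the equilibrium $(0,0)$. It therefore has a polar angle $\vartheta_M(t)$ that is continuous in $(t,M)$, with $\vartheta_M(0)=0$. At each zero of $X$ we have $\dot\vartheta_M=1$, so the levels $\pi/2+\pi\mathbb Z$ are crossed only upwards. Thus $\vartheta_M(T)\to\infty$. By the intermediate value theorem, there is a sequence $M\to\infty$ along which $\dot X(T)=0$, that is, $f(X(T))=E(T)$.

\smallskip\noindent\emph{Step 4: conclusion.}
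Along this sequence, Step 2 shows that the left-hand side of \eqref{eq:energy}, divided by $E(u)$, tends to
\[
\Theta=\frac23\int_u^TwG\dd t+a(T)^2G(T).
\]
Let $G_a(t)=\exp(-\frac23\int_u^t\gamma_a)\le G(t)$. The derivative of $a^2G_a$ is $-\frac23wG_a$, so
\[
\frac23\int_u^TwG_a\dd t+a(T)^2G_a(T)=\frac{u^2}4,\qquad a(T)^2G_a(T)=\frac{\zeta u^2}4,
\]
where $\zeta=\exp(-\frac23\int_0^Tw/a^2)>0$ does not depend on $u$. It follows that
\[
\Theta\ge\frac{u^2}{4}B(u),\qquad B(u)=1+\zeta\Big(\exp\Big(\frac23\int_u^Td\Big)-1\Big).
\]
Now \eqref{eq:energy} and \eqref{eq:start} give $H_0B(u)\le2$ for all small $u$. Letting $u\to0$ shows that $d$ is integrable. We may then take $H_0=2$, which forces $\int_0^Td=0$. Since $d$ is continuous and nonnegative, it vanishes.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Apidopoulos et~al.(2018)]{apidopoulos}
V.~Apidopoulos, J.-F. Aujol, and C.~Dossal.
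The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$.
\emph{SIAM Journal on Optimization}, 28(1):551--574, 2018.

\bibitem[Attouch and Cabot(2017)]{attouch}
H.~Attouch and A.~Cabot.
Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity.
\emph{Journal of Differential Equations}, 263(9):5412--5458, 2017.

\bibitem[Aujol et~al.(2022)]{adr}
J.-F. Aujol, C.~Dossal, and A.~Rondepierre.
Convergence rates of the heavy ball method for quasi-strongly convex optimization.
\emph{SIAM Journal on Optimization}, 32(3):1817--1842, 2022.

\bibitem[Bao et~al.(2026)]{bao}
C.~Bao, L.~Chen, J.~Li, and D.~Sun.
On the nonoccurrence of gradient restart in Nesterov accelerated gradient method.
arXiv:2610.26546, 2026.

\bibitem[Drori(2017)]{drori}
Y.~Drori.
The exact information-based complexity of smooth convex minimization.
\emph{Journal of Complexity}, 39:1--16, 2017.

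\bibitem[Drori and Taylor(2022)]{droritaylor}
Y.~Drori and A.~Taylor.
On the oracle complexity of smooth strongly convex minimization.
\emph{Journal of Complexity}, 68:101590, 2022.

\bibitem[Grimmer et~al.(2026)]{grimmer}
B.~Grimmer, S.~Jo, and C.~Park.
On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization.
arXiv:2609.07671, 2026.

\bibitem[Kim and Fessler(2016)]{kimfessler}
D.~Kim and J.~A. Fessler.
Optimized first-order methods for smooth convex minimization.
\emph{Mathematical Programming}, 159:81--107, 2016.

\bibitem[Kim and Yang(2023)]{kimyang}
J.~Kim and I.~Yang.
Convergence analysis of ODE models for accelerated first-order methods via positive semidefinite kernels.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Ma and Zhang(2026)]{mazhang}
J.~Ma and J.~Zhang.
A lower bound for the heavy-ball method on smooth convex functions.
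arXiv:2609.08656, 2026.

\bibitem[Muehlebach and Jordan(2020)]{muehlebach}
M.~Muehlebach and M.~I. Jordan.
Continuous-time lower bounds for gradient-based algorithms.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Nesterov(1983)]{nesterov83}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Mathematics Doklady}, 27(2):372--376, 1983.

\bibitem[Nesterov(2004)]{nesterov04}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[O'Donoghue and Cand\`es(2015)]{odonoghue}
B.~O'Donoghue and E.~J. Cand\`es.
Adaptive restart for accelerated gradient schemes.
\emph{Foundations of Computational Mathematics}, 15:715--732, 2015.

\bibitem[Pasechnyuk-Vilensky and Tak\'a\v{c}(2026)]{pvt}
D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}.
Exact (non-)accelerations of heavy-ball discretizations.
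arXiv:2611.13584, 2026.

\bibitem[Su et~al.(2016)]{sbc}
W.~Su, S.~Boyd, and E.~J. Cand\`es.
A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights.
\emph{Journal of Machine Learning Research}, 17(153):1--43, 2016. arXiv:1503.01243.

\bibitem[Taylor and Drori(2023)]{taylordrori}
A.~Taylor and Y.~Drori.
An optimal gradient method for smooth strongly convex minimization.
\emph{Mathematical Programming}, 199:557--594, 2023.

\bibitem[Wibisono et~al.(2016)]{wwj}
A.~Wibisono, A.~C. Wilson, and M.~I. Jordan.
A variational perspective on accelerated methods in optimization.
\emph{Proceedings of the National Academy of Sciences}, 113(47):E7351--E7358, 2016.

\end{thebibliography}
\end{document}
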